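# The Value of Feedback for Semantic Freshness in Arbitrary Gossip Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a transmitter that pays to sample a source and to update $n$ gossiping receivers, with freshness measured by the untruncated Version Age of Information (VAoI). The source changes with probability $\alpha$ per slot. Gossip rounds are independent and identically distributed, with arbitrary topology. The optimal policy of the resulting Markov Decision Process (MDP) may use the VAoI of every receiver. We determine how much this knowledge is worth and how well the MDP can be approximated.

On every network, acknowledgments of the transmitter's own packets suffice to come within an absolute constant factor of the optimal cost. With no feedback, a factor of $\ln(1/\alpha)+O(1)$ is achievable efficiently. The leading term is sharp in two senses: some instances force it on every feedback-free policy, and on directed networks it is NP-hard to approximate the optimal cost within $(1-\varepsilon)\ln(1/\alpha)$. When mean gossip delays are symmetric, a constant-factor policy using acknowledgments can be found efficiently.

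Our algorithms are randomized. They run in time polynomial in $n$, $1/\alpha$, the inverse direct-link success probabilities, and the normalized transmission costs. The constants are large and are not optimized.

## I. Introduction

Age of Information (AoI) [1] measures staleness in elapsed time. Version Age of Information (VAoI) [2] counts the source versions that a node has missed, so a transmitter that sees source changes can spend its resources only when there is something new to deliver. If the receivers also *gossip*, one well-placed transmission can refresh many of them. The transmitter must then decide when to sample, whom to serve, and when to leave the channel to the receivers.

Hasan and Arafa [3] posed this joint problem for two receivers, following their AoI study [4]. They proved that sampling has a threshold structure and that, under symmetric links, the older receiver should be served. They left general networks open, and later treated $n$ fully connected receivers [5]. A threshold structure is also known for a ring with an energy-harvesting sensor [6]. In [3], [5], gossip receptions are reported to the transmitter, and the policy is computed on a state space that grows exponentially with $n$.

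Results for general topologies concern different problems. Ioannidis, Chaintreau and Massoulié [7] optimize fixed injection rates. Li and Duan [8] prove NP-hardness and give approximation algorithms for periodic seeding under deterministic diffusion. Randomized scheduling is within a factor of two of optimal for AoI in broadcast networks without gossip [9]. For one-shot influence maximization, [10] bounds the benefit of feedback on directed graphs by $O(\log n/\log\log n)$. We know of no topology-independent guarantee against the full-feedback optimum for the problem of [3].

In this work, we study that problem on arbitrary networks. We keep its sampling cost, its unreliable links, and its rule that direct transmissions suspend gossip. Serving the oldest receiver can now lose a factor of order $\sqrt n$. In contrast, the policies we construct lose a factor that depends on neither the size nor the topology of the network. With $L=\ln(1/\alpha)$, the results are as follows.

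| Feedback | Achievable ratio to the full-feedback optimum | Limit |
|---|---|---|
| Acknowledgments of direct transmissions | $O(1)$ on every network (Theorem 1), efficiently if mean gossip delays are symmetric (Theorem 3) | On directed networks, approximating the optimal cost within $(1-\varepsilon)L$ is NP-hard (Theorem 5) |
| None | $L+O(1)$ on every network, efficiently (Theorem 2) | At least $L-2\ln L-3$ on some instance, for each $L\ge3$ (Theorem 4) |

Thus monitoring the gossip is worth only a constant factor. The logarithm is the price of missing acknowledgments or, on directed networks, of approximating the optimum efficiently. All three policies sample at a fixed threshold that does not depend on the topology.

The main tool is a replay inequality (Lemma 3). Take the receivers that an adaptive policy served while delivering a version to a given node. Fresh gossip started from all of them reaches that node, on average, at least as fast as the policy did.

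Several ingredients come from earlier work. Running an adaptive policy on an independent simulation is an idea from stochastic probing [11], and the submodularity we use is that of [12]. The harmonic kernel in Theorem 2 comes from min-sum set cover [13]. The clustering in Theorem 3 comes from facility location [14], [15].

## II. System Model and MDP Formulation

Time is slotted. The system has a source, a transmitter (TX), and receivers RX$_1,\dots,$ RX$_n$. Their version indices at the start of slot $t$ are $N_s(t)$, $N_{tx}(t)$ and $N_j(t)$. The source evolves as $N_s(t+1)=N_s(t)+\delta(t)$, where the $\delta(t)$ are independent Bernoulli variables with mean $\alpha\in(0,1]$. The VAoI of node $x$ is $v_x=N_s-N_x$. The state is $s=(v_{tx},v_1,\dots,v_n)$, and $v_{tx}\le v_j$ for all $j$. Unlike [3], we do not truncate the VAoIs.

In each slot, TX takes one action $u(t)$.

- **Transmit to RX$_i$** ($u=i$), at cost $C_i\ge0$. With probability $p_i>0$, this gives $N_i(t+1)=N_{tx}(t)$.
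- **Sample**, at cost $C_s\ge0$. This gives $N_{tx}(t+1)=N_s(t+1)$.
- **Idle**, at no cost.

A *gossip round* occurs in every sampling or idle slot. A directed graph on the receivers is drawn from a fixed law, and each receiver adopts the newest version held at the start of the slot by itself or an in-neighbor. Source changes, direct-link outcomes and gossip graphs are mutually independent and independent across slots. The law of the graph is arbitrary. It covers the independent links of [3] and the random push protocol of [5].

For weights $w_j>0$, the cost of a policy $\pi$ started from the zero state is
$$
\rho^\pi=\limsup_{T\to\infty}\frac1T\,\mathbb E^\pi\sum_{t<T}\Big[\sum_jw_jv_j(t)+C(u(t))\Big],
$$
where $C(u)$ is the action cost. Let $\rho^\star$ be the infimum over all randomized policies that observe the entire past. It is finite, as round robin shows.

A *feedback-free policy* observes only the source changes and its own actions, and hence knows $v_{tx}$. An *ACK policy* also observes whether its own transmissions succeed. We write
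$$
W=\sum_jw_j,\qquad L=\ln(1/\alpha),\qquad H=\lceil1/\alpha\rceil,
$$
so that $1\le\alpha H\le2$. Throughout, $O(1)$ denotes an absolute constant.

An algorithm is *efficient* if it succeeds with probability at least $1-\eta$ in time polynomial in the input length, $n$, $1/\alpha$, $1/\min_ip_i$, $\max_iC_i/W$ and $\log(1/\eta)$. It may draw samples of the gossip graph.

A version is *born* at time $t$ if $\delta(t-1)=1$. Its *epoch* runs from slot $t$ up to, but excluding, the next birth time. Its *delay* at RX$_j$ is the number of slots until RX$_j$ holds it or a newer version. No receiver holds a version at its birth, so delays are at least one. Since $v_j$ counts undelivered versions, a bound $D$ on the mean delay of every version gives the bound $\alpha D$ on the average of $v_j$.

We describe the topology through gossip distances. Let $G_1,G_2,\dots$ be gossip graphs independent of everything else. Let $d_{ij}\in\{0,1,\dots,\infty\}$ be the least $r$ such that the rounds $G_r,\dots,G_1$, in this order, carry a version from RX$_i$ to RX$_j$. For a set $X$ of receivers, define
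$$
d(X,j)=\min_{i\in X}d_{ij},\qquad \varphi(X,j)=\mathbb E\,d(X,j).
$$
Then $\mathbb P(d(X,j)>r)$ is the probability that $r$ rounds fail to carry a version from $X$ to RX$_j$. Hence $\varphi(X,j)$ is the mean number of rounds needed. Considering independent blocks of $r\ge1$ rounds gives
$$
\varphi(X,j)\le r/\mathbb P(d(X,j)\le r).\tag{1}
$$

Restarting the gossip when an intermediate receiver is reached shows that $\varphi(i,j)$ satisfies the triangle inequality. We call the network *reciprocal* if $\varphi(i,j)=\varphi(j,i)$ for all $i,j$. By time reversal, this holds whenever the law of the gossip graph is unchanged by reversing all arcs. An example is any topology with independent links that are equally reliable in both directions.

## III. Properties of the Optimal Policy

We first show that the older-receiver rule of [3], [5] does not extend to general topologies.

**Lemma 1 (Failure of oldest-first).** *There are reciprocal networks with unit weights on which every policy that transmits only to receivers of largest VAoI has cost $\Omega(\sqrt n)\rho^\star$.*

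*Proof.* Take $\alpha=1$, $p_i=1$ and no action costs. The network has $m$ isolated receivers and a clique of $m^2$ receivers with perfect links. Repeatedly sampling, serving the clique, and serving the next isolated receiver costs $O(m^2)$.

Under an oldest-first policy, suppose that the newest version in the clique rises in slots $t_1<t_2<t_3$, to values $x_1<x_2<x_3$. TX samples between $t_2$ and $t_3$, and the gossip round in that slot spreads $x_2$ through the clique. So at $t_3$ every isolated receiver holds version $x_2$ or newer. Each was therefore served after $t_1$, and $t_3-t_1>m$. The clique's VAoIs thus average $\Omega(m)$, and the cost is $\Omega(m^3)$. ∎

The following standard argument lets us work in steady state.

**Lemma 2 (Stationary regime).** *There is a stationary process $(s(t),u(t))_{t\in\mathbb Z}$, generated by a randomized stationary policy, such that $V_j=\mathbb Ev_j(0)$, $\lambda_i^\star=\mathbb P(u(0)=i)$ and $\mu=\mathbb P(u(0)=\text{sample})$ satisfy*
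$$
\sum_jw_jV_j+\sum_iC_i\lambda_i^\star+C_s\mu\le\rho^\star.\tag{2}
$$

*Proof.* Take policies and horizons tending to infinity whose average costs tend to $\rho^\star$. Their expected empirical state-action distributions are tight, because the stage cost has finite sublevel sets. A limit point satisfies the balance equations, and by Fatou's lemma its cost is at most $\rho^\star$. Use its conditional action distributions as the policy and its state marginal as the stationary law. ∎

In this regime, let $\mathbb P^\circ$ denote conditioning on a birth at time $0$. Let $T_j$ be the delay of this version at RX$_j$, let $D_j=\mathbb E^\circ T_j$, and let $\sigma$ be the length of its epoch. Counting undelivered versions gives
$$
V_j=\alpha\sum_{t\ge0}\mathbb P^\circ(T_j>t)=\alpha D_j,\qquad\text{and hence}\qquad\rho^\star\ge\alpha W.\tag{3}
$$
Since $\delta(t)$ is independent of the event $\{T_j>t\}$,
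$$
\mathbb P^\circ(T_j>\sigma)\le\mathbb E^\circ\sum_{t=0}^{T_j-1}\delta(t)=\alpha D_j.\tag{4}
$$
For $\ell\ge1$, let $z^\star_{i\ell}=\mathbb P^\circ(\sigma\ge\ell,\ u(\ell-1)=i)$. Every slot lies in exactly one epoch, so
$$
\sum_iz^\star_{i\ell}\le1,\qquad\alpha\sum_{\ell\ge1}z^\star_{i\ell}=\lambda_i^\star.\tag{5}
$$

The optimal policy chooses its targets after seeing gossip outcomes. The next lemma removes this dependence.

**Lemma 3 (Replay inequality).** *Consider any policy, and a version index $N$ that is known at time $0$ and exceeds every $N_i(0)$. Let $T$ be the first time at which $N_j(T)\ge N$. Let $X_t$ be the set of receivers to which a version of index at least $N$ is successfully transmitted in slots $0,\dots,t-1$. If $\mathbb ET<\infty$, then*
$$
\mathbb E\,\varphi(X_T,j)\le\mathbb ET.
$$

*Proof.* For $\beta\in(0,1)$, define the bounded function
$$
f(X)=\sum_{r\ge0}\beta^r\,\mathbb P(d(X,j)>r).
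$$
The gain from adding a receiver,
$$
f(X)-f(X\cup\{i\})=\sum_{r\ge0}\beta^r\,\mathbb P\big(d_{ij}\le r<d(X,j)\big),\tag{6}
$$
is nonincreasing in $X$. Let $\Gamma(I)$ be the set reached from $I$ in one round, including $I$ itself. Conditioning on the first round gives
$$
f(I)=\mathbf 1\{j\notin I\}+\beta\,\mathbb Ef(\Gamma(I))\le1+\mathbb Ef(\Gamma(I)).\tag{7}
$$

Let $I_t=\{i:N_i(t)\ge N\}$, which contains $X_t$. Define $\Phi_t=f(X_t)-f(I_t)$, so that $\Phi_0=0$.

A direct transmission either changes neither set or inserts the same receiver into both. By (6), it cannot increase $\Phi_t$. A gossip round leaves $X_t$ unchanged, and by (7) it increases $\Phi_t$ by at most one in conditional expectation.

Optional stopping therefore gives $\mathbb E\Phi_T\le\mathbb ET$. Since $j\in I_T$, we have $\Phi_T=f(X_T)$. Letting $\beta\uparrow1$ completes the proof. ∎

Sampling can be separated from the network at a constant loss. From now on, $k$ is a positive integer minimizing $W(k-1)+\alpha C_s/k$.

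**Lemma 4 (Fixed sampling threshold).** $W(k-1)+\alpha C_s/k\le2\rho^\star$.

*Proof.* In the stationary regime, the flows into and out of $\{v_{tx}\le m\}$ balance:
$$
\alpha\,\mathbb P(v_{tx}=m,\ \text{no sample})=\mathbb P(v_{tx}>m,\ \text{sample}).
$$
Hence $\alpha\,\mathbb P(v_{tx}=m)\le\mu$ for all $m$, and in particular $\mu>0$. For $k'=\max\{1,\lfloor\alpha/\mu\rfloor\}$, we have $\alpha/k'\le2\mu$ and
$$
V_j\ge\mathbb Ev_{tx}\ge\sum_{m=1}^{k'-1}\Big(1-\frac{m\mu}\alpha\Big)\ge\frac{k'-1}2.
$$
The claim follows from (2). ∎

We now replace the MDP by a convex program. Set $\lambda_0=\alpha W/(nW+\sum_iC_i)$. A pair $(z,\lambda)$, with entries $z_{i\ell}$ for $1\le\ell\le H$, is *feasible* if
$$
z_{i\ell}\ge0,\qquad\sum_iz_{i\ell}\le1,\qquad\lambda_i\ge\lambda_0,\qquad\sum_{i=1}^n\lambda_i\le2.
$$
Here $z$ describes the transmissions that follow a source change, and $\lambda$ describes long-run rates. Define
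$$
m_j(r)=\sum_{(i,\ell):\,\max\{\ell,d_{ij}\}\le r}p_iz_{i\ell},\qquad h_j(r)=\sum_{i:\,d_{ij}\le r}p_i\lambda_i,
$$
$$
F_j=\mathbb E\sum_{r=0}^{H-1}\big(1-m_j(r)\big)^+,\qquad S_j=\mathbb E\sum_{r\ge0}\big(1-rh_j(r)\big)^+,
$$
$$
\Delta_j=\max\{F_j,\ S_j-3/\alpha\}.
$$
Each $\Delta_j$ is convex in $(z,\lambda)$. Also $\Delta_j\ge F_j\ge1$, since $m_j(0)=0$.

**Lemma 5 (Convex relaxation).** *The pair $z_{i\ell}=z^\star_{i\ell}$, $\lambda_i=\lambda_i^\star+\lambda_0$ is feasible and has $\Delta_j\le4D_j$ for every $j$.*

*Proof.* Feasibility follows from (5), $\sum_i\lambda_i^\star\le1$ and $n\lambda_0\le1$.

To bound $F_j$, use Lemma 3 under $\mathbb P^\circ$ with $N=N_s(0)$, so that $T=T_j$. Fix the independent distances $d$ and an integer $r<H$. Then $m_j(r)$ is the expected number of successful transmissions, in the first $\min\{r,\sigma\}$ slots, to receivers with $d_{ij}\le r$. At least one such transmission occurs if $T\le\min\{r,\sigma\}$ and $d(X_T,j)\le r$. Thus
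$$
(1-m_j(r))^+\le\mathbb P^\circ(T>r)+\mathbb P^\circ\big(d(X_T,j)>r\mid d\big)+\mathbb P^\circ(T>\sigma).
$$
Sum over $r$ and average over $d$. Lemma 3 and (4) give $F_j\le2D_j+\alpha HD_j\le4D_j$.

To bound $S_j$, use Lemma 3 under $\mathbb P$ with $N=N_s(0)+1$, and call the hitting time $T'$. The expected number of successful transmissions to RX$_i$ in $r$ slots is $rp_i\lambda_i^\star$. The same argument, without $\sigma$, gives $S_j\le2\,\mathbb ET'$.

Let $M_t=N_s(0)-N_s(-t)$. By stationarity, $\mathbb P(T'>t)=\mathbb P(M_t\le v_j(0))$. The counts $Z_m=|\{t\ge0:M_t=m\}|$ are independent geometric variables with mean $1/\alpha$. Therefore
$$
\mathbb ET'=\mathbb E\sum_{m=0}^{v_j(0)}Z_m\le\frac1\alpha+\frac{2V_j}\alpha+\mathbb E\sup_{l\ge0}\sum_{m=1}^l\Big(Z_m-\frac2\alpha\Big).
$$
Kingman's inequality [16] bounds the mean maximum of a random walk with negative drift by the increment variance divided by twice the absolute drift. The last term is thus at most $1/(2\alpha)$. By (3), $S_j\le4D_j+3/\alpha$. ∎

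For integers $a\ge1$ and $b\ge0$, define
$$
\Psi_{a,b}(z,\lambda)=a\alpha\sum_jw_j\Delta_j+b\alpha\sum_{i,\ell}C_iz_{i\ell}+\sum_iC_i\lambda_i.
$$

**Lemma 6 (Computation).** *One can efficiently find a feasible pair with $\Psi_{a,b}\le(b+6a+1)\rho^\star$, together with its value of $\Psi_{a,b}$ up to an additive error $a\alpha W$.*

*Proof.* By (2), (3), (5) and $\lambda_0\sum_iC_i\le\alpha W$, the pair in Lemma 5 has $\Psi_{a,b}\le(b+4a+1)\rho^\star$.

Let $\bar R=\lceil1/(\lambda_0\min_ip_i)\rceil$, which is at least $H$. Since $d_{jj}=0$, the terms of $S_j$ with $r\ge\bar R$ vanish. The random sums defining $F_j$ and $S_j$ can therefore be sampled using $\bar R$ gossip graphs. They lie in $[0,\bar R]$ and are $\bar R^2$-Lipschitz in the $1$-norm on a subset of $[0,2]^{n(H+1)}$.

Apply Hoeffding's inequality and a union bound over a grid. With probability at least $1-\eta$, polynomially many samples estimate every $F_j$ and $S_j$ within one, uniformly over feasible pairs. Minimizing the empirical objective is a linear program of polynomial size. Its objective is uniformly within $a\alpha W$ of $\Psi_{a,b}$, so its solution loses at most $2a\alpha W\le2a\rho^\star$. ∎

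## IV. Structure of Near-Optimal Policies

Our policies share one form. Fix a feasible pair $(z,\lambda)$ and group the slots into *frames* of three.

1. In the first slot, sample if $v_{tx}\ge k$, and idle otherwise. A gossip round occurs in either case.
2. In the second slot, follow a *burst rule*. The rule restarts with fresh randomness after each sample, counting the frame of that sample as frame $1$.
3. In the third slot, transmit to RX$_i$ with probability $\lambda_i/2$, independently of the past.

TX idles in unused slots. A burst rule may use its own randomness and, for an ACK policy, the outcomes of its own transmissions.

Consider a burst that is never restarted, and let $B$ be its expected total transmission cost. Let $\tau_j$ be the first frame by whose end it reaches RX$_j$, using only its own transmissions and the first-slot gossip rounds. Put $A_j=\mathbb E\min\{\tau_j,H\}$.

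**Lemma 7 (Cost of a frame policy).** *Every policy of this form satisfies*
$$
\rho^\pi\le W(k-1)+\frac{\alpha C_s}k+\alpha\sum_jw_j(20\Delta_j+219A_j)+\alpha B+\sum_iC_i\lambda_i.\tag{8}
$$

*Proof.* Each sample collects at least $k$ new versions, so samples and bursts occur at rate at most $\alpha/k$. This accounts for the action costs. In bounding delays we may ignore any communication, since extra communication never makes a receiver older.

*Third slots alone.* Suppose TX holds a version at a frame boundary, and use only the third-slot transmissions and first-slot rounds. Let $r_0$ be the least $r$ with $rh_j(r)\ge1$.

To test delivery within $t$ frames, generate $d$ from the rounds of frames $t,t-1,\dots,1$, followed by independent dummy rounds. Given $d$, each of the first $(t-r_0)^+$ frames independently contains a successful transmission to some $i$ with $d_{ij}\le r_0$, with probability at least $1/(2r_0)$. Any such transmission reaches RX$_j$ in time. The law of $d$ does not depend on $t$, so the mean number of frames needed is at most
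$$
\mathbb E\sum_{t\ge0}\Big(1-\frac1{2r_0}\Big)^{(t-r_0)^+}=3\,\mathbb Er_0.
$$
If $r_0\ge2$, monotonicity of $h_j$ gives $rh_j(r)\le r/(r_0-1)$ for $r<r_0$. Hence $\sum_r(1-rh_j(r))^+\ge r_0/2$, which also holds when $r_0=1$. The mean is therefore at most $6S_j\le6\Delta_j+18/\alpha$.

*After a sample.* Let $\xi$ be the first frame in which the source changes after the sampling slot. It is independent of $\tau_j$, and the burst is uninterrupted through frame $\xi$. The probability that RX$_j$ has not been reached by the end of frame $\min\{\tau_j,H,\xi\}$ is at most
$$
\mathbb P(\tau_j>H)+\mathbb P(\xi<\tau_j\le H)\le\alpha A_j+3\alpha A_j.
$$
On this event, apply the preceding bound from that stopping time. The mean number of frames from sample to delivery is then at most
$$
A_j+\min\{1,4\alpha A_j\}(6\Delta_j+18/\alpha)\le73A_j+6\Delta_j.
$$

*Before the sample.* A version is sampled no later than the first frame that starts after $k-1$ further changes. Its mean wait is at most $(k-1)/\alpha+2$ slots. Its mean delay is thus at most $(k-1)/\alpha+219A_j+20\Delta_j$, which proves (8). ∎

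A *list rule* draws an ordered list of receivers from a fixed distribution and serves them in order, retransmitting to each until an ACK arrives.

**Theorem 1 (Gossip feedback is worth a constant).** *On every network and for every $\alpha$, some frame policy with a list rule has cost $O(1)\rho^\star$.*

*Proof.* Use the pair in Lemma 5. Draw an independent realization of the stationary regime under $\mathbb P^\circ$, and take $N=N_s(0)$ in Lemma 3. The list consists of the members of $X_\sigma$ in their order of entry.

Serving RX$_i$ takes $1/p_i$ attempts on average, and $\mathbb P^\circ(i\in X_\sigma)\le p_i\sum_\ell z^\star_{i\ell}$. By (5), $\alpha B\le\sum_iC_i\lambda_i^\star$.

Each simulated slot increases $\sum_{i\in X_t}1/p_i$ by at most one in conditional expectation. Hence $\mathbb E^\circ\sum_{i\in X_{T_j}}1/p_i\le D_j$. If $T_j\le\sigma$, then $X_{T_j}$ is a prefix of the list. Once this prefix has been served, gossip needs $\varphi(X_{T_j},j)$ further frames on average. Lemma 3 and (4) give
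$$
A_j\le D_j+D_j+\alpha HD_j\le4D_j.
$$
Substituting into (8) and using (2), (3) and Lemma 4 gives $\rho^\pi\le959\rho^\star$. ∎

*Remark.* If the model is changed so that gossip continues during direct transmissions, an ACK policy achieves $2\rho^\star$. Lemmas 2 and 3 hold there with the same proofs. TX simulates the stationary regime using the true source changes, the true ACKs and privately drawn gossip graphs, and it copies the simulated actions. The action costs are unchanged. The true gossip is independent of the simulation, so the mean delay at RX$_j$ is at most $D_j+\mathbb E^\circ\varphi(X_{T_j},j)\le2D_j$.

Theorem 1 uses ACKs, and its list distribution comes from the optimal policy. We next remove both requirements.

**Theorem 2 (Feedback-free policy).** *On every network, one can efficiently compute a feedback-free policy with*
$$
\rho^\pi\le\big(\ln(1/\alpha)+O(1)\big)\rho^\star,
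$$
*and estimate $\rho^\star$ within a factor $\ln(1/\alpha)+O(1)$.*

*Proof.* For a feasible pair, define
$$
K(\ell,t)=\min\Big\{\lceil L\rceil,\ \sum_{t'=2\ell}^t\frac2{t'}\Big\},\qquad x_i(t)=\sum_\ell z_{i\ell}\big(K(\ell,t)-K(\ell,t-1)\big),
$$
where empty sums are zero. In frame $t$, the burst rule transmits to RX$_i$ with probability $x_i(t)$, independently across frames. This is valid because $\sum_ix_i(t)\le\lfloor t/2\rfloor\cdot2/t\le1$. Its cost is
$$
B\le\lceil L\rceil\sum_{i,\ell}C_iz_{i\ell}.
$$

Reading the rounds backward from frame $t$, as in Lemma 7, gives
$$
\mathbb P(\tau_j>t)\le\mathbb E\exp\Big(-\sum_{i,\ell}p_iz_{i\ell}K(\ell,t-d_{ij})\Big).\tag{9}
$$
Fix $d$. Go through the pairs with $\max\{\ell,d_{ij}\}<H$ in increasing order of this value. Give each the largest mass $\nu_{i\ell}\le p_iz_{i\ell}$ that keeps the total at most one. Let $\nu_0$ be one minus the final total. By construction,
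$$
\sum_{r=0}^{H-1}(1-m_j(r))^+=H\nu_0+\sum_{i,\ell}\nu_{i\ell}\max\{\ell,d_{ij}\}.\tag{10}
$$
By Jensen's inequality, the exponential in (9) is at most $\nu_0+\sum_{i,\ell}\nu_{i\ell}e^{-K(\ell,t-d_{ij})}$.

Comparing the harmonic sum with an integral gives, for $t\ge0$,
$$
e^{-K(\ell,t)}\le\alpha+\min\Big\{1,\Big(\frac{2\ell}{t+1}\Big)^2\Big\}.
$$
The last term sums to at most $4\ell$ over $t\ge0$. Consequently,
$$
\sum_{t=0}^{H-1}e^{-K(\ell,t-d_{ij})}\le d_{ij}+4\ell+\alpha H\le5\max\{\ell,d_{ij}\}+2.
$$
Summing (9) over $t<H$ and using (10) yields $A_j\le5F_j+2\le7\Delta_j$.

Now apply Lemma 6 with $a=20+219\cdot7$ and $b=\lceil L\rceil$. By (8) and Lemma 4,
$$
\rho^\star\le\rho^\pi\le W(k-1)+\alpha C_s/k+\Psi_{a,b}\le(\lceil L\rceil+6a+3)\rho^\star.
$$
Lemma 6 evaluates the third expression within $a\alpha W\le a\rho^\star$, which gives the estimate of $\rho^\star$. ∎

The logarithm pays for enough repetitions to make a missed delivery very unlikely. On reciprocal networks, ACKs allow a cheaper safeguard: we can make sure that every receiver has a served receiver within a controlled distance.

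**Theorem 3 (Reciprocal networks).** *On every reciprocal network and for every $\alpha$, one can efficiently compute a frame policy with a list rule whose cost is $O(1)\rho^\star$.*

*Proof.* For a feasible $(z,\lambda)$, give each pair $(i,\ell)$ the mass $y_{i\ell}=p_iz_{i\ell}$. Define the balls
$$
\mathcal B_j(R)=\{(i,\ell):\max\{\ell,\varphi(i,j)\}\le R\}.
$$
Let $R_j$ be the least finite radius at which this ball has mass at least $1/4$, with $R_j=\infty$ if there is none. Scan the balls $\mathcal B_j(R_j)$ of finite radius in increasing order of radius. Keep each one that is disjoint from those already kept.

The list is formed from two independent selections:

- one pair from each kept ball, drawn with probability proportional to $y$;
- an *independent sample*, containing each pair independently with probability $y_{i\ell}$.

Sort the selected pairs by $\ell$ and list their receivers. Each pair appears at most $5y_{i\ell}$ times in expectation. Hence $B\le5\sum_{i,\ell}C_iz_{i\ell}$, and serving all entries with $\ell\le R$ takes at most $5R$ frames on average.

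*A fallback bound.* Fix $j$ and let $R=\min\{R_j,H\}$. If $R_j$ is finite, then $\mathcal B_j(R_j)$ meets a kept ball of no larger radius. By symmetry and the triangle inequality, the pair drawn from that ball has $\ell\le R_j$ and $\varphi(i,j)\le3R_j$. So $\mathbb E\tau_j\le8R_j$, and in all cases
$$
\mathbb E\min\{\tau_j,H\}\le8R.\tag{11}
$$
This bound also holds conditionally on any decreasing event of the independent sample. Such conditioning cannot increase the inclusion probability of a pair, and it does not affect the draws from the balls.

*The fallback is rarely needed.* Put $r=\lceil4F_j\rceil\le5\Delta_j$. If $R\le r$, then (11) gives $A_j\le8r$. Suppose that $r<R$. Then $r<H$, and monotonicity of $m_j$ gives $\mathbb E(1-m_j(r))^+\le1/4$.

Call a pair *far* if $\ell\le r$ and $\varphi(i,j)\ge R$. The other pairs with $\ell\le r$ have total mass below $1/4$, by the definition of $R_j$. Thus the mass $M$ of the far pairs with $d_{ij}\le r$ satisfies $\mathbb E\min\{1,M\}\ge1/2$.

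Let $Y$ be the set of far pairs in the independent sample. Let $g(Y)$ be the probability, over $d$, that some $(i,\ell)\in Y$ has $d_{ij}\le r$. Then
$$
\mathbb Eg(Y)\ge\mathbb E(1-e^{-M})\ge(1-e^{-1})/2>0.3.
$$
By (1), each difference $g(Y)-g(Y\setminus\{e\})$ is at most $r/R$. These differences are probabilities of disjoint events, and they sum to at most $g(Y)$. The Efron–Stein inequality [17, Theorem 3.1] therefore gives
$$
\operatorname{Var}g(Y)\le\mathbb E\sum_{e\in Y}\big(g(Y)-g(Y\setminus\{e\})\big)^2\le\frac rR\,\mathbb Eg(Y).
$$
By Chebyshev's inequality, the decreasing event $\{g(Y)<0.15\}$ has probability at most $14r/R$. Outside this event, (1) shows that gossip from the receivers in $Y$ reaches RX$_j$ in at most $7r$ rounds on average. Using (11) on the event itself,
$$
A_j\le5r+7r+\frac{14r}R\cdot8R=124r\le620\Delta_j.
$$

Apply Lemma 6 with $a=20+219\cdot620$ and $b=5$. The theorem follows from (8) and Lemma 4. ∎

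## V. Limits of Feedback-Free Policies and of Efficient Computation

We now show that the leading term in Theorem 2 cannot be improved. Both proofs bound the cost of an epoch from below by a nonnegative function of its length $\sigma$. By the law of large numbers and Fatou's lemma, the average cost is then at least $\alpha$ times the mean of that function. We also use $\mathbb P(\sigma\le x)\le\alpha x$ for $x\ge0$.

**Theorem 4 (Value of acknowledgments).** *For every $\alpha$ with $L\ge3$, there is a one-receiver instance on which every feedback-free policy satisfies*
$$
\rho^\pi\ge(L-2\ln L-3)\rho^\star.
$$

*Proof.* Take $w_1=1$, $C_s=0$, $C_1=L$ and $p_1=1/L$.

With feedback, TX can sample whenever $v_{tx}>0$, and otherwise transmit whenever $v_1>0$. Every success delivers a new version, so the transmission rate is at most $\alpha L$. While a version is undelivered, TX never idles and never samples twice in a row. Its mean delay is thus at most $2L$, and $\rho^\star\le\alpha L(L+2)$.

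For a feedback-free policy, condition on the source path and the policy's randomness. This fixes all actions. Put $\theta=-\ln(1-p_1)$, so that $1/L\le\theta\le1/(L-1)$. If an epoch contains $m$ transmissions, all of them fail with probability $e^{-\theta m}$, and then $v_1\ge1$ throughout the epoch. Its expected cost is therefore at least
$$
\min_{m\ge0}\{Lm+\sigma e^{-\theta m}\}\ge\frac L\theta\Big(1+\ln\frac{\theta\sigma}L\Big).
$$
Since $\alpha\sigma$ stochastically dominates a uniform variable on $[0,1]$, we have $\mathbb E\ln\sigma\ge L-1$. Hence $\rho^\pi\ge\alpha L(L-1)(L-2\ln L)$. The claim follows from $(L-1)/(L+2)\ge1-3/L$. ∎

The last result shows that the logarithm also limits efficient approximation of the full-feedback problem. Here $\alpha$ is part of the input.

**Theorem 5 (Hardness on directed networks).** *For all fixed $\varepsilon,\alpha_0\in(0,1)$, it is NP-hard to approximate $\rho^\star$ within $(1-\varepsilon)\ln(1/\alpha)$ on instances with $\alpha\le\alpha_0$. This holds with unit weights, perfect direct links, a deterministic directed gossip graph, free sampling, and a common transmission cost $C$, where $C$ and $1/\alpha$ are polynomial in $n$.*

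*Proof.* We use the following theorem of Dinur and Steurer [18], which builds on [19], [20]. For each fixed $\epsilon\in(0,1)$, given $m$ sets covering $N$ elements and an integer $\kappa\le N$, it is NP-hard to distinguish between two cases:

- some $\kappa$ sets form a cover;
- every cover has more than $g=(1-\epsilon)\kappa\ln N$ sets.

Take a rational $\epsilon\le\varepsilon/5$. We may assume that $N$ is large. We may also assume that $\kappa\le e^2N^\epsilon$. Indeed, in the first case the greedy algorithm leaves at most $\kappa$ elements after $\lceil\kappa\ln(N/\kappa)\rceil$ steps, so it uses at most $\kappa(\ln(N/\kappa)+2)$ sets. For $\kappa>e^2N^\epsilon$ this is at most $g$, and greedy distinguishes the cases.

Set
$$
\alpha=1/\lceil N^{1+3\epsilon}\rceil,\qquad M=m^2N/\alpha,\qquad C=M\lceil N^{1+\epsilon}\rceil.
$$
Create one receiver for each set and $M$ receivers for each element. Each set receiver has a gossip arc to every receiver of each of its elements. There are no other arcs.

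*Suppose $\kappa$ sets form a cover.* Whenever $v_{tx}>0$ and no run is in progress, TX starts a run of $\kappa+3$ slots. It samples, serves the $\kappa$ set receivers, and idles once. In the last slot, with probability $1/N$, it serves a uniformly random set receiver.

Runs occur at rate at most $\alpha$. Every version reaches all element receivers within $2(\kappa+3)$ slots. The conditional mean time between the starts of consecutive runs is $O(1/\alpha)$, so the mean delay at a set receiver is $O(mN/\alpha)$. Thus, as $N\to\infty$,
$$
\rho^\star\le\alpha C(\kappa+1/N)+2\alpha MN(\kappa+3)+O(m^2N)=(1+o(1))\alpha C\kappa.
$$

*Suppose every cover has more than $g$ sets.* If an epoch contains at most $g$ transmissions, then for some element neither its receivers nor its sets are addressed. Its $M$ receivers have positive VAoI throughout the epoch. Under any policy, each epoch therefore costs at least $\min\{Cg,M\sigma\}$. Moreover,
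$$
\mathbb P(M\sigma<Cg)\le\alpha Cg/M=O(N^{-\epsilon}\ln N).
$$
Hence $\rho^\star\ge(1-o(1))\alpha Cg$.

The two bounds differ by a factor $(1-o(1))(1-\epsilon)\ln N$. Since $L=(1+3\epsilon+o(1))\ln N$, this exceeds $(1-5\epsilon)L$ for large $N$. ∎

## VI. Conclusion

We bounded the value of feedback for joint sampling and transmission on arbitrary networks with independent, identically distributed gossip rounds. A fixed sampling threshold, a random list served with retransmissions, and random background updates come within a constant factor of the optimum. On reciprocal networks, such a policy can be computed efficiently. Without feedback, the worst-case ratio is $(1+o(1))\ln(1/\alpha)$ as $\alpha\to0$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, this is also the best factor within which the optimal cost on directed networks can be approximated efficiently.

The absolute constants in our proofs range from about $10^3$ to $10^6$, so the theorems determine how the losses scale rather than their size on small instances. Reducing these constants and treating gossip links with memory remain open.
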